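\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pen}{\mathrm{pen}_n}
\newcommand{\Kp}{K_{\mathrm{pen}}}
\newcommand{\WY}{(W\bm{Y})}
\newcommand{\step}[1]{\medskip\noindent\textit{\textbf{#1}}\par\noindent}

\title{A short proof of truncation order consistency for multivariate spatial regression using signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\hrule
\section*{Abstract}
Frévent and Dabo (2024) bound the probability that penalized least squares selects a wrong signature truncation order in a multivariate spatial autoregressive model. Their proof uses chaining, covering numbers and a union bound over the orders. We obtain their bound, with their constants, from the concentration of a single Gram matrix. The argument takes about a page, including the proof of the only concentration inequality it uses. \\
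The original proof relies on two properties that are absent from its list of assumptions. We replace each by a weaker one that allows spatial dependence, and we show by examples that the bound is false if either is simply omitted. \\[0.2cm]
\textbf{Keywords:} Concentration inequality, Functional data, Model selection, Signature, Spatial regression \vspace{0.5cm}
\hrule

\section{Introduction}

A functional covariate can be represented by its signature, the sequence of its iterated integrals \citep{chen,lyons}. A regression on signatures keeps only the integrals up to some order, and the true order $m^*$ has to be estimated. For independent observations and a real response, \citet{fermanian} introduced the estimator
$$ \widehat{m} = \min\Big( \underset{m}{\arg\min} \ \big[\widehat{L}(m) + \pen(m)\big] \Big), $$
where $\widehat{L}(m)$ is the smallest empirical risk at order $m$ under a Ridge constraint, and gave an exponential bound for $\PP(\widehat{m} \neq m^*)$. \citet{zeng} obtained an analogue for logistic regression. \\

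For spatial data, \citet{frevent} used signatures as covariates in a spatial autoregressive model. \citet{fd} extended this model to a multivariate response, under the name MPenSSAR, and their main result (their Theorem 2) is a bound for $\PP(\widehat{m} \neq m^*)$. The only proof of it that we know is theirs, which follows \citet{fermanian}. At each order it controls an empirical process by a chaining inequality and an entropy integral. It then treats small and large orders separately and sums over all of them. This takes seven lemmas and four propositions. \\

A different tool is standard for kernel methods, namely the concentration of the empirical covariance operator in Hilbert--Schmidt norm \citep{caponnetto}. \citet{maurer}, for example, bound a quadratic loss uniformly by writing it as a Hilbert--Schmidt inner product, and \citet{bayer} apply Hilbert space inequalities to Ridge regression with the signature kernel. We use this idea for the choice of the order. The responses, their spatial lags and the untruncated signatures have a Gram matrix $G$ which, suitably scaled, satisfies
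$$ \sup_m |\widehat{L}(m) - L(m)| \le 3\, \|G - \E G\|, $$
where $L$ is the population version of $\widehat{L}$. One deviation inequality for $G$ therefore settles all orders at once. \\

The statement itself needs some care: with only its listed assumptions, the theorem of \citet{fd} is false. Their proof also treats the spatial units as independent, and takes $L(m)$ to be the noise variance for $m \ge m^*$. We prove their inequality under assumptions implied by these two properties, so the whole setting of their proof is covered. Our assumptions also hold in autoregressive models where both properties fail. \\

Section \ref{sec:sig} recalls the one fact about signatures that we need. Section \ref{sec:model} describes the model and the estimator and states the results. Section \ref{sec:ex} gives two counterexamples, and Section \ref{sec:discussion} discusses the scope of the argument. The proof of the main theorem is entirely contained in Appendix \ref{app:main}. Appendix \ref{app:prop} verifies its assumptions in particular models.

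\section{Signature of a path} \label{sec:sig}

Vectors are rows throughout. For finite or infinite vectors and matrices, $\|\cdot\|$ is the square root of the sum of the squared entries, and $\langle\cdot,\cdot\rangle$ is the associated inner product. Let $\mathcal{T}$ be a compact interval of positive length, and let $X : \mathcal{T} \to \mathbb{R}^P$ be a continuous path of finite length $\|X\|_{TV}$.

\begin{definition}
The shifted-signature coefficients vector $S(X)$ lists the integrals
$$ S^{(i_1,\dots,i_k)}(X) = \int_{t_1 < \dots < t_k} \mathrm{d}X^{(i_1)}(t_1) \cdots \mathrm{d}X^{(i_k)}(t_k), \qquad k \ge 1, \quad 1 \le i_1,\dots,i_k \le P, $$
by increasing order $k$. Its truncation at order $m$ consists of the first $s_P(m) = P + \dots + P^m$ entries.
\end{definition}

The entries of order $k$ form a vector of norm at most $\int_{t_1<\dots<t_k} \|\mathrm{d}X(t_1)\| \cdots \|\mathrm{d}X(t_k)\| = \|X\|_{TV}^k/k!$. Summing over $k$ gives the classical bound \citep[see][Proposition 3]{fermanian}
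\begin{equation} \label{eq:sig}
\|S(X)\| \le \exp(\|X\|_{TV}).
\end{equation}

\section{The MPenSSAR model} \label{sec:model}

\subsection{The model}

At each of $n$ spatial units we observe a response $Y_i \in \mathbb{R}^Q$ and a path $X_i : \mathcal{T} \to \mathbb{R}^P$, one coordinate of which is time. As in the theoretical part of \citet{fd}, there is no intercept. Since they suggest centering to remove it, we allow both conventions: either $S_i = S(X_i)$ for all $i$, or $S_i = S(X_i) - \E S(X_i)$ for all $i$. We write $S_i^m$ for the truncation of $S_i$ at order $m$. The model is
\begin{equation} \label{eq:model}
Y_i = \WY_i R^* + S_i^{m^*} \beta^* + \varepsilon_i, \qquad 1 \le i \le n.
\end{equation}
Here $\bm{Y}$ is the matrix with rows $Y_i$, $W$ is a deterministic $n \times n$ weight matrix and $\WY_i$ is the $i$th row of $W\bm{Y}$. The parameters are $m^* \ge 1$, $R^* \in [-1,1]^{Q \times Q}$ and $\beta^* \in \mathbb{R}^{s_P(m^*) \times Q}$. The $\varepsilon_i$ are i.i.d., centered and independent of the paths, and $\sigma^2 = \E\|\varepsilon_i\|^2$.

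\subsection{Estimation}

Fix $\alpha > 0$. For $m \ge 0$, let $\Theta_m$ be the set of pairs $(\beta,R)$ with $\beta \in \mathbb{R}^{s_P(m) \times Q}$, $\|\beta\| \le \alpha$ and $R \in [-1,1]^{Q \times Q}$. The empirical and population risks are
$$ \widehat{\mathcal{R}}_m(\beta,R) = \frac{1}{n} \sum_{i=1}^n \|Y_i - \WY_i R - S_i^m \beta\|^2, \qquad \mathcal{R}_m(\beta,R) = \E\, \widehat{\mathcal{R}}_m(\beta,R), $$
and $\widehat{L}(m)$ and $L(m)$ are their minima over $\Theta_m$. We pad $\beta$ with zero rows whenever needed. The sets $\Theta_m$ are then nested, so $L$ is nonincreasing. For $\Kp > 0$ and $0 < \kappa < 1/2$, put
$$ \pen(m) = \Kp\, n^{-\kappa} \sqrt{s_P(m)}, \qquad \widehat{m} = \min\Big( \underset{m \ge 1}{\arg\min} \ \big[\widehat{L}(m) + \pen(m)\big] \Big). $$

\subsection{Theoretical guarantees}

The assumptions listed by \citet{fd} are the following. The positive integer $N$ is their maximal number of neighbors $K_{\text{neighb}}$.
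\begin{itemize}
\item[$(\mathcal{H}_\alpha)$] $\|\beta^*\| \le \alpha$.
\item[$(\mathcal{H}_K)$] Almost surely, $\|Y_i\| \le K_Y$ and $\|X_i\|_{TV} \le K_X$ for all $i$. The entries of $W$ lie in $[0,1]$, and each row of $W$ has at most $N$ nonzero entries.
\end{itemize}
With $B = N K_Y Q^{3/2} + \alpha e^{K_X}$ and $\Delta = L(m^*-1) - \sigma^2$, their constants can be written
$$ K = 2(K_Y + B), \quad K_4 = \min\Big( \frac{1}{2304 K^2 B^2}, \frac{1}{2K_Y^4} \Big), \quad K_3 = \frac{K_4 \Kp^2}{4} \Bigg( 1 - \sqrt{\frac{s_P(m^*)}{s_P(m^*+1)}} \Bigg)^2 . $$
Their theorem asserts that, for $n \ge \max(n_1,n_3)$,
\begin{equation} \label{eq:fd}
\PP(\widehat{m} \neq m^*) \le 148\, m^* \exp\Big\{ -n \frac{K_4}{16} \Delta^2 \Big\} + 74 \sum_{m > m^*} \exp\big\{ -K_3\, s_P(m)\, n^{1-2\kappa} \big\}.
\end{equation}
The threshold $n_3$ presupposes $\Delta > 0$, as we do from now on. It has the form
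$$ n_3 = \Big\lceil \big( [c_0 + 2\Kp\sqrt{s_P(m^*)}\,]/\Delta \big)^{1/\kappa} \Big\rceil . $$
Both $c_0 > 0$ and $n_1$ are explicit constants, depending on neither $n$ nor $\Delta$, whose values we will not need. We only use that $n \ge n_3$ implies $\pen(m^*) \le \Delta/2$. \\

The proof of \eqref{eq:fd} in \citet{fd} relies on two further properties.
\begin{itemize}
\item[(P1)] $L(m) = \sigma^2$ for all $m \ge m^*$. This is asserted in their Remark 1.
\item[(P2)] The units contribute independently to the empirical risk, by which we mean that the triples $(Y_i, \WY_i, X_i)$ are independent. This independence is used in Step 3 of their Lemma 7 and in each application of Hoeffding's inequality.
\end{itemize}
We assume less. Let
$$ V_i = \big( \sqrt{Q}\, Y_i, \ Q\, \WY_i, \ \alpha S_i \big) \in \ell^2 $$
be the rescaled data of unit $i$.
\begin{itemize}
\item[$(\mathcal{H}_L)$] $L(m) = L(m^*)$ for all $m \ge m^*$.
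\item[$(\mathcal{H}_\tau)$] $(V_1,\dots,V_n)$ is a function of independent random elements $\xi_1,\dots,\xi_n$, and for every $j$,
$$ \sum_{i=1}^n \|V_i - V_i^{(j)}\| \le \tau B \quad \text{almost surely}, $$
where the superscript $(j)$ means that $\xi_j$ has been replaced by an independent copy.
\end{itemize}
Clearly (P1) implies $(\mathcal{H}_L)$. Next, $(\mathcal{H}_K)$ and \eqref{eq:sig} give $\|\WY_i\| \le N K_Y$ and $\|S_i\| \le 2e^{K_X}$, so that
\begin{equation} \label{eq:V}
\|V_i\|^2 \le Q K_Y^2 + Q^2 N^2 K_Y^2 + 4\alpha^2 e^{2K_X} \le (2B)^2 .
\end{equation}
Hence (P2) implies $(\mathcal{H}_\tau)$ with $\xi_i = V_i$ and $\tau = 4$. Assumption $(\mathcal{H}_\tau)$ is a bounded differences condition \citep{mcdiarmid}. Measuring dependence by resampling one input is the approach of \citet{wu}, developed for network and spatial autoregressive data by \citet{jiang}.

\begin{theorem} \label{th:main}
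Assume $(\mathcal{H}_\alpha)$, $(\mathcal{H}_K)$, $(\mathcal{H}_L)$ and $(\mathcal{H}_\tau)$. Let $n \ge n_3$, or more generally $\pen(m^*) \le \Delta/2$, and put $g = \min\{ \Delta/2, \ \pen(m^*+1) - \pen(m^*) \}$. Then
\begin{equation} \label{eq:new}
\PP(\widehat{m} \neq m^*) \le 2 \exp\Big\{ -\frac{n g^2}{1152\, \tau^2 B^4} \Big\}.
\end{equation}
If $\tau^2 \le 32$, this implies \eqref{eq:fd}. In particular, \eqref{eq:fd} holds for all $n \ge n_3$ under $(\mathcal{H}_\alpha)$, $(\mathcal{H}_K)$, {\rm (P1)} and {\rm (P2)}.
\end{theorem}

See Appendix \ref{app:main} for the proof. \\

The next two propositions are not used in that proof. They show how far the theorem reaches beyond (P2), which is very restrictive. Indeed, if $W$ has a zero diagonal, then $\WY_i$ belongs to the $i$th triple and is a function of the others, so (P2) forces it to be deterministic.

We call the model \emph{solvable} if the linear map $\bm{Y} \mapsto \bm{Y} - W\bm{Y}R^*$ is invertible. In that case there are deterministic $Q \times Q$ matrices $A_{ij}$ such that
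\begin{equation} \label{eq:reduced}
Y_i = \sum_{j=1}^n Z_j A_{ij}, \qquad Z_j = S_j^{m^*}\beta^* + \varepsilon_j .
\end{equation}

\begin{proposition} \label{prop:tau}
Assume $(\mathcal{H}_K)$, that the model is solvable and that the paths $X_i$ are independent.
\begin{itemize}
\item[(i)] $(\mathcal{H}_\tau)$ holds with $\tau = 2 + 4a(1 + w\sqrt{Q})$, where $w = \max_j \sum_i W_{ij}$ and $a = \max_j \sum_i \|A_{ij}\|_{\mathrm{op}}$.
\item[(ii)] If the paths are i.i.d.\ and $W$ is symmetric, $(\mathcal{H}_\tau)$ holds with $\tau^2 = 8\pi < 32$.
\end{itemize}
\end{proposition}

\begin{proposition} \label{prop:L}
Assume $(\mathcal{H}_\alpha)$ and $(\mathcal{H}_K)$.
\begin{itemize}
\item[(i)] If {\rm (P2)} holds and $W$ has a zero diagonal, then {\rm (P1)} holds, and hence so does $(\mathcal{H}_L)$.
\item[(ii)] If the model is solvable, the paths are i.i.d.\ and $\mathcal{R}_{m^*}$ has a minimizer in $\Theta_{m^*}$ with $\|\beta\| < \alpha$, then $(\mathcal{H}_L)$ holds.
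\end{itemize}
\end{proposition}

Thus \eqref{eq:fd} holds with unchanged constants for solvable models with i.i.d.\ paths and symmetric weights, provided that the Ridge constraint is inactive for the population risk.

\section{Counterexamples} \label{sec:ex}

In both examples $\mathcal{T} = [0,1]$, $P = 2$, $\alpha = 2$ and $W$ has a zero diagonal. We use the function $\varphi(t) = 6t(1-t)$, which vanishes at $0$ and $1$ and has integral $1$. Assumptions $(\mathcal{H}_\alpha)$ and $(\mathcal{H}_K)$ hold with $K_Y = 4$, $K_X = 5$ and $N \le 2$, and $\Delta$ is bounded below uniformly in $n$. So $n_1$ and $n_3$ stay bounded, and the right-hand side of \eqref{eq:fd} tends to $0$ as $n \to \infty$. The computations are valid for both conventions on $S_i$.

\subsection{Assumption $(\mathcal{H}_\tau)$ cannot be omitted}

Let $n \ge 3$ be odd, and split the units $2,\dots,n$ into pairs $\{i,i'\}$. Set $W_{ii'} = W_{i1} = 1$ for $i \ge 2$, all other weights being zero. Let $x_1,\dots,x_n$ be independent and uniform on $\{-1,0,1\}$, and let $X_i(t) = (x_i\varphi(t), t)$. The paths are i.i.d., their coefficients of order $1$ are deterministic, and $S^{(1,2)}(X_i) = x_i$. Take $Q = 2$, $m^* = 2$, $\varepsilon_i = 0$, $S_i^2\beta^* = (x_i,0)$ and $R^* = \left(\begin{smallmatrix} 0 & 1 \\ 0 & 0 \end{smallmatrix}\right)$. Then $Y_1 = (x_1,0)$, $\WY_1 = 0$ and
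$$ Y_i = (x_i, \ x_{i'} + x_1), \qquad \WY_i = (x_{i'} + x_1, \ x_i + x_1) \qquad (i \ge 2). $$
For $m \ge 2$ we have $L(m) = 0 = \sigma^2$, so even (P1) holds.

At order $1$, the first coordinate of the residual of a unit $i \ge 2$ is $x_i - R_{11}(x_{i'} + x_1) - R_{21}(x_i + x_1)$ up to a constant. Its variance is
$$ \tfrac{2}{3}\big[ (1 - R_{21})^2 + (-R_{11})^2 + (R_{11} + R_{21})^2 \big] \ge \tfrac{2}{9}, $$
because the three numbers being squared add up to $1$. For unit $1$ the variance is $2/3$. Hence $\Delta \ge 2/9$.

On the event $\{x_1 = 0\}$, however, $\bm{Y} = W\bm{Y} \left(\begin{smallmatrix} 0 & 1 \\ 1 & 0 \end{smallmatrix}\right)$, so $\widehat{L}(1) = 0$ and $\widehat{m} = 1$. Therefore $\PP(\widehat{m} \neq m^*) \ge 1/3$, and \eqref{eq:fd} fails for large $n$.

\subsection{Assumption $(\mathcal{H}_L)$ cannot be omitted} \label{sec:ex2}

Let $n$ be even, split all the units into pairs $\{i,i'\}$, and let the only nonzero weights be $W_{ii'} = 1$. Let all the $x_i$ and $\varepsilon_i$ be independent uniform signs, and let $X_i(t) = (x_i t + x_{i'}\varphi(t), t)$. Then $S^{(1)}(X_i) = x_i$ and $S^{(1,2)}(X_i) = x_i/2 + x_{i'}$. Take $Q = N = m^* = 1$ and
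$$ Y_i = \tfrac{1}{2} Y_{i'} + x_i + \varepsilon_i . $$
Resampling $\xi_j = (x_j,\varepsilon_j)$ changes only $V_j$ and $V_{j'}$, each by at most $2(2K_Y^2 + \alpha^2 e^{2K_X})^{1/2} \le 2\sqrt{2}B$. So $(\mathcal{H}_\tau)$ holds with $\tau^2 = 32$.

With $d = \frac{4}{3}(\frac{1}{2} - R)$, solving the model gives
$$ Y_i - R\, Y_{i'} = (1 + d/2)(x_i + \varepsilon_i) + d\,(x_{i'} + \varepsilon_{i'}). $$
It follows that
$$ L(0) \ge \min_d \big[ 2(1+d/2)^2 + 2d^2 \big] = \tfrac{8}{5}, \qquad L(1) \ge \min_d \big[ (1+d/2)^2 + 2d^2 \big] = \tfrac{8}{9}, $$
and in particular $\Delta \ge 3/5$. At order $2$, choose $R = 4/5$, that is $d = -2/5$, and subtract $S^{(1)}(X_i) - \frac{2}{5}S^{(1,2)}(X_i)$. The residual is $\frac{4}{5}\varepsilon_i - \frac{2}{5}\varepsilon_{i'}$, so $L(2) \le 4/5$.

By \eqref{eq:unif} and \eqref{eq:conc} in Appendix \ref{app:main}, which do not use $(\mathcal{H}_L)$, $\widehat{L}(m) - L(m) \to 0$ in probability. Since $L(1) - L(2) \ge 4/45$ and $\pen(2) \to 0$, we get $\PP(\widehat{m} \neq m^*) \to 1$.

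\begin{remark}
Keep these responses but use the i.i.d.\ paths $X_i(t) = (x_i\varphi(t),t)$, so that $m^* = 2$. The same computations give $L(1) \ge 8/5$ and $L(m) = 8/9 < \sigma^2$ for $m \ge 2$. Both (P1) and (P2) fail, yet Theorem \ref{th:main} applies and gives \eqref{eq:fd}.
\end{remark}

\section{Discussion} \label{sec:discussion}

The proof is short because the whole signature has a bounded norm and the Ridge radius is the same at every order. The number of coefficients then plays no part in the fluctuations of the risk, and the threshold $n_1$ and the series in \eqref{eq:fd} become unnecessary. This also removes a difficulty in Proposition 1 of \citet{fd}, where the covering number of a ball of dimension $Q s_P(m)$ is computed with the exponent $s_P(m)$. Theorem \ref{th:main} shows that their constants are nevertheless valid for every $Q$. \\

Two limits should be stated. First, for nonsymmetric weights such as nearest neighbors, Proposition \ref{prop:tau}(i) bounds $\tau$ under the usual assumption of bounded column sums \citep{lee,frevent}, but $\tau^2$ may exceed $32$. We then obtain \eqref{eq:fd} only with $K_3$ and $K_4$ multiplied by $32/\tau^2$. Second, Section \ref{sec:ex2} shows that $\widehat{m}$ can be inconsistent when the covariates are spatially correlated. The cause is the correlation between the spatial lag and the noise, so that case calls for a criterion other than least squares.

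\appendix

\section{Proof of Theorem \ref{th:main}} \label{app:main}

The following lemma is a special case of Theorem 3.5 of \citet{pinelis}, and the use of $\cosh$ is taken from there. We include an elementary proof.

\begin{lemma} \label{lem:conc}
Let $F$ be a bounded function of independent random elements $\xi_1,\dots,\xi_n$, with values in a separable Hilbert space. If $\|F - F^{(j)}\| \le c$ almost surely for every $j$, then for all $t > 0$,
$$ \PP(\|F - \E F\| \ge t) \le 2\exp\Big\{ -\frac{t^2}{2nc^2} \Big\}. $$
\end{lemma}

\begin{proof}
Write $\E_j$ for the expectation given $\xi_1,\dots,\xi_j$, and let $M_j = \E_j F - \E F$. The increment $d_j = M_j - M_{j-1} = \E_j(F - F^{(j)})$ satisfies $\|d_j\| \le c$ and $\E_{j-1} d_j = 0$. With $r = \|M_{j-1}\|$,
$$ \|M_j\|^2 \le r^2 + c^2 + 2\langle M_{j-1}, d_j \rangle . $$
The right-hand side lies in $[(r-c)^2, (r+c)^2]$, and its mean under $\E_{j-1}$ is the midpoint of this interval. For $\lambda > 0$, the function $u \mapsto \cosh(\lambda\sqrt{u})$ is increasing and convex on $[0,\infty)$, being a power series with positive coefficients. Bounding it by its chord over the interval gives
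$$ \E_{j-1} \cosh(\lambda\|M_j\|) \le \frac{\cosh(\lambda(r-c)) + \cosh(\lambda(r+c))}{2} = \cosh(\lambda\|M_{j-1}\|) \cosh(\lambda c). $$
Hence $\E\cosh(\lambda\|M_n\|) \le \cosh(\lambda c)^n \le e^{n\lambda^2c^2/2}$. Markov's inequality yields $\PP(\|M_n\| \ge t) \le 2e^{n\lambda^2c^2/2 - \lambda t}$, and we take $\lambda = t/(nc^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $G = \frac{1}{n}\sum_{i=1}^n V_i^\top V_i$. By \eqref{eq:V} and the identity $\|u^\top v\| = \|u\|\,\|v\|$, this is a bounded random element of the Hilbert space of matrices with square-summable entries.

\step{Step 1: One matrix controls all orders}
For $m \ge 0$ and $(\beta,R) \in \Theta_m$, let $\theta$ be the matrix obtained by stacking $I_Q/\sqrt{Q}$, $-R/Q$ and $-\beta/\alpha$, followed by zero rows. Each of the three blocks has norm at most $1$, so $\|\theta\theta^\top\| \le \|\theta\|^2 \le 3$. The $i$th residual is $V_i\theta$, and therefore
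$$ \widehat{\mathcal{R}}_m(\beta,R) = \langle G, \theta\theta^\top \rangle, \qquad \mathcal{R}_m(\beta,R) = \langle \E G, \theta\theta^\top \rangle . $$
By the Cauchy--Schwarz inequality, the two risks differ by at most $3\|G - \E G\|$ everywhere on $\Theta_m$. So do their minima:
\begin{equation} \label{eq:unif}
\sup_m |\widehat{L}(m) - L(m)| \le 3\,\|G - \E G\| .
\end{equation}

\step{Step 2: This matrix is concentrated}
We have $\|u^\top u - v^\top v\| \le (\|u\| + \|v\|)\,\|u - v\|$. Thus \eqref{eq:V} and $(\mathcal{H}_\tau)$ give $\|G - G^{(j)}\| \le 4\tau B^2/n$, and Lemma \ref{lem:conc} gives
\begin{equation} \label{eq:conc}
\PP(\|G - \E G\| \ge t) \le 2\exp\Big\{ -\frac{nt^2}{32\,\tau^2B^4} \Big\}.
\end{equation}

\step{Step 3: The true order wins by a margin $g$}
Let $C(m) = L(m) + \pen(m)$. For $m > m^*$, $(\mathcal{H}_L)$ gives
$$ C(m) - C(m^*) \ge \pen(m^*+1) - \pen(m^*) \ge g . $$
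For $m < m^*$ we have $L(m) \ge L(m^*-1)$, while $L(m^*) \le \mathcal{R}_{m^*}(\beta^*,R^*) = \sigma^2$ by $(\mathcal{H}_\alpha)$. Hence
$$ C(m) - C(m^*) \ge \Delta - \pen(m^*) \ge \Delta/2 \ge g . $$
By \eqref{eq:unif}, $m^*$ is thus the only minimizer of $\widehat{L} + \pen$ whenever $\|G - \E G\| < g/6$. Taking $t = g/6$ in \eqref{eq:conc} proves \eqref{eq:new}.

\step{Step 4: Comparison of the constants}
Suppose that $\tau^2 \le 32$. Since $K \ge 2B$, we have $1152\,\tau^2B^4 \le 9216\,K^2B^2 \le 4/K_4$. The bound in \eqref{eq:new} is then at most $2\exp\{-nK_4g^2/4\}$. According to which term attains the minimum defining $g$, this equals
$$ 2\exp\Big\{ -n\frac{K_4}{16}\Delta^2 \Big\} \qquad \text{or} \qquad 2\exp\big\{ -K_3\, s_P(m^*+1)\, n^{1-2\kappa} \big\}. $$
Both are smaller than the right-hand side of \eqref{eq:fd}.
\end{proof}

\section{Proofs of Propositions \ref{prop:tau} and \ref{prop:L}} \label{app:prop}

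\begin{proof}[Proof of Proposition \ref{prop:tau}]
Take $\xi_j = (X_j,\varepsilon_j)$. By \eqref{eq:reduced},
$$ D_j := \sum_i \|Y_i - Y_i^{(j)}\| = \sum_i \|(Z_j - Z_j^{(j)})A_{ij}\| . $$
The spatial lags change by at most $wD_j$ in total. Among the signatures only $S_j$ changes, by at most $2e^{K_X}$. Hence
\begin{equation} \label{eq:infl}
\sum_i \|V_i - V_i^{(j)}\| \le (\sqrt{Q} + Qw)\,D_j + 2\alpha e^{K_X}.
\end{equation}

(i) Since $\|Z_j\| = \|Y_j - \WY_jR^*\| \le 2NQK_Y$, we have $D_j \le 4aNQK_Y$. Substituting in \eqref{eq:infl} gives the claim. \\

(ii) The idea is that the bound on $Y_j$ limits the influence of all units on unit $j$, and symmetry reverses the direction of influence.

Write $W = \sum_k \lambda_k u_k^\top u_k$, where $(u_k)$ is an orthonormal basis. The model becomes $u_k\bm{Y}(I_Q - \lambda_kR^*) = u_k\bm{Z}$ for each $k$, where $\bm{Z}$ has rows $Z_j$. Solvability means that each $I_Q - \lambda_kR^*$ is invertible, and so
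$$ A_{ij} = \sum_k u_{k,i}\,u_{k,j}\,(I_Q - \lambda_kR^*)^{-1} = A_{ji}. $$
The $Z_i$ are i.i.d.; let $\mathcal{Z}$ be the support of their law. As $\|Y_j\| \le K_Y$ almost surely, independence and continuity give $\|\sum_i z_iA_{ij}\| \le K_Y$ for all $z_1,\dots,z_n \in \mathcal{Z}$. Fix $z, z' \in \mathcal{Z}$ and $v \in \mathbb{R}^Q$. Choose each $z_i \in \{z,z'\}$ first to maximize $\langle z_iA_{ij}, v \rangle$, then to minimize it, and subtract the two sums. This gives
$$ \sum_i |\langle (z - z')A_{ij}, v \rangle| \le 2K_Y\|v\| . $$
Now average over a standard Gaussian vector $v$, using $\E|\langle y,v \rangle| = \sqrt{2/\pi}\,\|y\|$ and $\E\|v\| \le \sqrt{Q}$. We obtain $D_j \le \sqrt{2\pi Q}\,K_Y$. By symmetry $w \le N$, so the right-hand side of \eqref{eq:infl} is at most $\sqrt{8\pi}\,NK_YQ^{3/2} + 2\alpha e^{K_X} \le \sqrt{8\pi}\,B$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:L}]
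(i) The noise $\varepsilon_i$ is a function of the $i$th triple and $\WY_i$ is a function of the others, so they are independent. For $m \ge m^*$ and $(\beta,R) \in \Theta_m$, the $i$th residual is
$$ \varepsilon_i + \WY_i(R^* - R) + S_i^m(\beta^* - \beta), $$
and $\varepsilon_i$ is orthogonal in $L^2$ to the other two terms. Hence $\mathcal{R}_m \ge \sigma^2$, with equality at $(\beta^*,R^*)$. \\

(ii) Let $(\beta,R)$ be the given minimizer and let $r_i$ be its $i$th residual. By \eqref{eq:reduced} and independence, $\E(r_i \mid X_i) = b_i + S_i^{m^*}H_i$ with deterministic $b_i$ and $H_i$. We may take $b_i = 0$. This is automatic for centered signatures, and otherwise $S_i^{m^*}$ has a nonzero constant coordinate, the increment of time, which absorbs $b_i$.

Put $H = \frac{1}{n}\sum_i H_i$. As the paths have the same law, for every $m \ge m^*$,
$$ \nabla_\beta \mathcal{R}_m(\beta,R) = -\frac{2}{n}\sum_i \E\big[ (S_i^m)^\top r_i \big] = -2\,\E\big[ (S_1^m)^\top S_1^{m^*}H \big]. $$
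For $m = m^*$ this gradient vanishes, because $\|\beta\| < \alpha$. Its inner product with $H$ then shows that $\E\|S_1^{m^*}H\|^2 = 0$, so the gradient vanishes for every $m \ge m^*$. The gradient in $R$ does not depend on $m$. Therefore $(\beta,R)$ satisfies the first-order optimality condition for the convex function $\mathcal{R}_m$ on the convex set $\Theta_m$, and $L(m) = L(m^*)$.
\end{proof}

\end{document}
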